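# Limits on distinguishing diffusion anisotropy from fluctuating diffusivity in the trajectory of a fast-rotating particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle trajectories are used to infer shapes that a microscope cannot resolve. Anisotropy makes displacements non-Gaussian, but so does a fluctuating scalar diffusivity. We determine how many frames any method needs to tell the two apart for a planar particle that rotates rapidly between frames. We assume that $\kappa=4D_\theta\Delta t$ is large, the relative anisotropy satisfies $1/\kappa\le\delta\le\delta_*<1$, the localization noise is Gaussian with bounded variance, and the shutter is open for a fixed fraction $\tau$ of each frame. The task is to exclude every isotropic particle whose diffusivity is bounded and independent of the thermal noise. This takes of order $\delta^{-4}\kappa^4$ frames for $\tau=0$ and $\delta^{-4}\kappa^8$ frames for $\tau=1$. For every exposure in between, it takes exponentially many frames in $\kappa$: we construct an isotropic particle, with fluctuations synchronized to the camera, that imitates the entire law of the recorded trajectory. Even if the anisotropic model is assumed, separating the anisotropy from the rotational diffusion coefficient takes of order $\delta^{-4}\kappa^4$ frames for $\tau=0$ and $\delta^{-4}\kappa^6$ frames for $\tau>0$. Explicit fourth-order statistics attain all the polynomial rates.

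## I. Introduction

Single-particle tracking can follow objects far smaller than the diffraction limit. The orientation of such an object is usually invisible, but its shape leaves a trace in its motion, because an elongated particle diffuses faster along its long axis. This trace has been studied through non-Gaussian displacement statistics [1,2], the gyration tensor [3], the full likelihood [4], and turning angles [5].

Shape is not the only source of such statistics. A sphere whose diffusivity fluctuates in time also has non-Gaussian displacements [6,7]. A static version of this ambiguity is familiar in diffusion NMR, where it is resolved by correlating successive displacements [8]. For trajectories, Miyaguchi showed that fourth-order correlations separate fluctuations in the magnitude of the diffusion tensor from those in its orientation [9]. These works supply statistics. We know of no lower bound on the trajectory length that an arbitrary method requires.

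We consider the model of [1,4]. A planar particle has translational diffusion coefficients $D_a>D_b$ and rotational diffusion coefficient $D_\theta$. Put
$$\bar D=\frac{D_a+D_b}{2},\qquad \Delta D=D_a-D_b,\qquad \delta=\frac{\Delta D}{2\bar D},\qquad \kappa=4D_\theta\Delta t .$$
We measure time in frames $\Delta t$ and length in units of $\sqrt{2\bar D\Delta t}$. The position then obeys
$$d\mathbf r=[I+\delta U(\phi_t)]^{1/2}d\mathbf B_t,\qquad U(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.\tag{1}$$
Here $\mathbf B$ is a standard planar Brownian motion. The doubled angle $\phi=2\theta$ is an independent stationary Brownian motion on the circle, with generator $\kappa\partial_\phi^2$. We call this particle the *rod*. An *isotropic particle* obeys
$$d\mathbf r=\sqrt{b(t)}\,d\mathbf B_t,\tag{2}$$
where $b$ is any measurable process with values in $[0,2]$ that is independent of $\mathbf B$.

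The camera averages the position over an exposure of length $\tau\in[0,1]$ and adds localization error [10]:
$$\mathbf X_j=\frac1\tau\int_{j-\tau/2}^{j+\tau/2}\mathbf r(t)\,dt+\epsilon\,\mathbf n_j,\qquad j=0,\dots,N.$$
The $\mathbf n_j$ are standard Gaussian vectors, independent of each other and of the motion. For $\tau=0$ the average means $\mathbf r(j)$. The data are the displacements $\mathbf Y_j=\mathbf X_j-\mathbf X_{j-1}$.

Takanami et al. [4] treat the angle as a latent variable and maximize the likelihood by the expectation-maximization algorithm. For long noiseless trajectories, they find that the isotropic solution is unstable, with eigenvalue
$$q=1+\delta^2\Big(\frac1{e^\kappa-1}+\frac12\Big).\tag{3}$$
The term $1/2$ survives as $\kappa\to\infty$. They conclude that the likelihood decouples $\Delta D$ from $D_\theta$ and can detect anisotropy however fast the rotation is. Their calculation holds the angle fixed during each frame, and its only isotropic alternative has constant diffusivity.

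Here we ask how much of this advantage any method can retain for the dynamics of Eq. (1). We prove lower bounds both for certifying anisotropy and for separating $\Delta D$ from $D_\theta$, and we match them with explicit statistics. The answers depend strongly on the exposure time, and for the first task the dependence is not monotone.

## II. Results

Throughout, $\tau\in[0,1]$, $\delta_*<1$ and $\epsilon_*<\infty$ are fixed, and
$$\kappa\ge\kappa_0,\qquad 1/\kappa\le\delta\le\delta_*,\qquad 0\le\epsilon\le\epsilon_* .\tag{4}$$
The positive constants $c,C,\kappa_0$ depend only on $\tau,\delta_*,\epsilon_*$ and may change from line to line.

### A. An isotropic twin

Call the isotropic particle with $b(t)=1+\delta\cos\phi_t$ the *twin* of the rod. Along a direction at angle $\alpha$, the rod has instantaneous variance $1+\delta\cos(\phi_t-2\alpha)$, and $\phi-2\alpha$ has the same law as $\phi$. Thus every one-dimensional projection of the rod's trajectory has exactly the law of the same projection of the twin's trajectory. By the Cramér–Wold theorem, the two particles also have the same displacement distribution at every lag.

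In the discretized model of [4] with $D_\theta=\infty$, successive true displacements are independent. The rod and the similarly discretized twin then produce identically distributed data. The term $1/2$ in Eq. (3) therefore measures non-Gaussianity, which need not come from shape.

### B. Certifying anisotropy

For finite $\kappa$, the rod can be distinguished from all isotropic particles. Our main result gives the cost.

**Theorem 1.** *Assume Eq. (4), and define $N_-$ and $N_+$ as follows.*

| Exposure | $N_-$ | $N_+$ |
|---|---|---|
| $\tau=0$ | $c\,\delta^{-4}\kappa^4$ | $C\delta^{-4}\kappa^4$ |
| $0<\tau<1$ | $e^{c\kappa}$ | $C\delta^{-4}\kappa^8e^{2(1-\tau)\kappa}$ |
| $\tau=1$ | $c\,\delta^{-4}\kappa^8$ | $C\delta^{-4}\kappa^8$ |

*(a) There is an isotropic particle whose data are within total variation distance $1/10$ of the rod's data for all $N\le N_-$. The two error probabilities of any test between them sum to at least $9/10$.*

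*(b) For $N\ge N_+$, an explicit test errs with probability at most $1/20$ under the rod and under every isotropic particle. The test does not use $\delta$, $\kappa$ or $\epsilon$.*

For $\tau=0$, the particle in (a) is the twin. For $\tau>0$, its diffusivity is drawn independently in each frame from a three-parameter family of time profiles. It can be kept within any prescribed percentage of $\bar D$, with constants depending on that percentage.

The three cases have a geometric explanation. If the shutter closes between exposures, the angle is forgotten in the dark interval, so each exposure couples only two successive displacements. A function of two planar vectors that is invariant under rotations and reflections depends only on their three scalar products. When $\tau>0$, a scalar diffusivity couples to all three, and it can imitate the rod to all orders in $1/\kappa$.

The imitation fails at the two endpoints. When $\tau=0$, a scalar diffusivity cannot couple to the product of the two different vectors. When $\tau=1$, adjacent exposures touch, and the rod couples three successive displacements in a way that no scalar diffusivity can.

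### C. Separating anisotropy from rotation

Suppose now that the model of Eq. (1) is taken for granted. To leading order, fast rotation reveals only the ratio $\delta^2/\kappa$. Define
$$N_1=\begin{cases}\delta^{-4}\kappa^4,&\tau=0,\\ \delta^{-4}\kappa^6,&0<\tau\le1.\end{cases}$$

**Theorem 2.** *Assume Eq. (4).*

*(a) If $N\le cN_1$, the data from any two of the following are within total variation distance $1/10$: the rod, its twin, and the rod with coefficients $(\bar D,\Delta D/2,D_\theta/4)$. In particular, no estimator of $\Delta D$ or of $D_\theta$ is accurate to 30% with probability $0.6$ for both rods.*

*(b) If $N\ge CN_1$, explicit estimators of $\Delta D$ and $D_\theta$ have relative errors at most $C(\sqrt{N_1/N}+1/\kappa)$ with probability at least $0.9$. They do not use $\bar D$ or $\epsilon$. Moreover, the sign of one statistic distinguishes the rod from its twin, with error probability at most $0.1$ under each.*

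Thus, in this regime, maximum likelihood can improve on fourth-order statistics by at most a constant factor in the number of frames needed to separate $\Delta D$ from $D_\theta$.

### D. Application to nanosized particles

The quantum rods in [4] measure about $28\times4.6$ nm. They were imaged in toluene with $\Delta t=10$ ms and $N=1000$. Free rotation in the bulk would give a $D_\theta$ of a few times $10^5\,\mathrm{s}^{-1}$ [11], so that $\kappa\sim10^4$ and $\kappa^4\sim10^{16}$.

Our constants are unspecified and the experiment is only approximately planar, so this comparison is not a theorem about those data. It does suggest that their non-Gaussianity cannot by itself establish the shape of a freely rotating rod. The bacteria studied in [4] rotate slowly and are outside our regime.

## III. Discussion

For estimating an ordinary diffusion coefficient, motion blur changes constants in the attainable precision [10,12]. For inferring shape, it changes the dependence on $\kappa$. Instantaneous exposure gives the smallest order for both tasks considered here. Among fixed positive exposures, only a shutter that never closes permits anisotropy to be certified with polynomially many frames.

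The last two rows of Theorem 1 concern a certificate that is valid for every isotropic particle, including those synchronized with the camera. A prior restriction on the fluctuations can lower the cost. It cannot lower it below order $N_1$ as long as the stationary twin remains allowed.

We have not determined the constant in the exponential rate, or the crossovers in which $\tau$ or $1-\tau$ tends to zero as $\kappa$ grows. Three-dimensional rotation is also left open.

## IV. Method

### A. Overview of the lower bounds

Let $\gamma(t)$ be the fraction of $[-\tau/2,\tau/2]$ that lies before $t$, a unit step if $\tau=0$. With $g_j(t)=\gamma(t-j+1)-\gamma(t-j)$, we have
$$\mathbf Y_j=\int g_j\,d\mathbf r+\epsilon(\mathbf n_j-\mathbf n_{j-1}).$$
Let $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^2$ be Fourier variables, put $\mathbf z_j=0$ for other $j$, and set $\mathbf f=\sum_jg_j\mathbf z_j$. On the *cell* $J_j=[j-\frac12,j+\frac12]$,
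$$\mathbf f(t)=(1-\gamma(t-j))\,\mathbf z_j+\gamma(t-j)\,\mathbf z_{j+1}.$$
Let $\Gamma$ be the Gaussian law of the data when $b\equiv1$. For the rod and the twin, the characteristic function of the data is
$$\hat\Gamma(\mathbf z)\;\mathbb E\exp\int V_t(\phi_t)\,dt,\qquad V_t(\phi)=-\frac\delta2\,\mathbf u(t)\cdot(\cos\phi,\sin\phi).\tag{5}$$
Here $\mathbf u=(f_x^2-f_y^2,\,2f_xf_y)$ for the rod and $\mathbf u=(\mathbf f\cdot\mathbf f,\,0)$ for the twin. In both cases $\mathbf u\cdot\mathbf u=(\mathbf f\cdot\mathbf f)^2$.

Appendix A extracts the contribution of one cell to Eq. (5). Appendix B replaces the process by independent cells, using Lindeberg's method [13]. Appendix C constructs a random scalar diffusivity with almost the same cell contribution. This construction is related to moment matching for mixtures [14] and uses the saddlepoint method [15]. Appendix D combines these steps to prove part (a) of both theorems.

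### B. Tests and estimators

We now prove part (b) of both theorems. Write $W_j=(Y_j^x+iY_j^y)/\sqrt2$. Given the hidden process, the $W_j$ are jointly Gaussian, with
$$G_{jl}=\mathbb E[W_j\bar W_l]=\int g_jg_l\,b\,dt+\epsilon^2(2\cdot1_{j=l}-1_{|j-l|=1}),$$
where $b=1$ for the rod. The matrix $H_{jl}=\mathbb E[W_jW_l]$ equals $\delta\int g_jg_le^{i\phi_t}dt$ for the rod and zero for an isotropic particle. Both matrices vanish for $|j-l|\ge2$. Wick's formula gives the conditional moment
$$\mathbb E[W_jW_l\bar W_m\bar W_n]=G_{jm}G_{ln}+G_{jn}G_{lm}+H_{jl}\bar H_{mn}.\tag{6}$$
For the rod, the last term averages to $\delta^2\mathcal K(g_jg_l,g_mg_n)$, where
$$\mathcal K(p,q)=\iint p(t)q(s)e^{-\kappa|t-s|}\,dt\,ds .$$

Consider a fixed polynomial in five consecutive $W_j$ and their conjugates. Under the rod or the twin, its empirical average has variance at most $C/N$. Indeed, terms at least six frames apart are conditionally independent. Their conditional means are bounded local functions of $\phi$, whose covariances decay exponentially because $\phi$ has spectral gap $\kappa$.

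*Proof of Theorem 1(b).* Define
$$T_j=\begin{cases}\operatorname{Re}\big[W_j^2\bar W_{j+1}^2-2W_j\bar W_{j+1}W_{j+3}\bar W_{j+4}\big],&\tau=0,\\[2pt] \operatorname{Re}\big[2|W_{j+1}|^2W_j\bar W_{j+2}-W_{j+1}^2\bar W_j\bar W_{j+2}\big],&\tau>0.\end{cases}$$
The first is essentially the orientational correlation of [8,9], corrected for noise.

In Eq. (6), all terms containing $G$ cancel. For $\tau=0$ this uses $G_{j,j+1}=-\epsilon^2$, and for $\tau>0$ it uses $G_{j,j+2}=0$. Hence, for every isotropic particle, $T_j$ has conditional mean zero given $b$, and $\sum_{j\le N-4}T_j$ has variance at most $CN$.

For the rod with $\tau=0$,
$$\mathbb ET_j=\delta^2\mathcal K(g_1^2,g_2^2)=\delta^2(1-e^{-\kappa})^2\kappa^{-2}.$$
For the rod with $\tau>0$,
$$\mathbb ET_j=2\delta^2\mathcal K(g_1g_2,g_2g_3)=2\delta^2e^{-(1-\tau)\kappa}\Big[\int_0^\tau\frac s\tau\Big(1-\frac s\tau\Big)e^{-\kappa s}ds\Big]^2\ge c\,\delta^2\kappa^{-4}e^{-(1-\tau)\kappa}.$$
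Declare anisotropy if $\sum_jT_j>C_1\sqrt N$, with $C_1$ a large constant. Chebyshev's inequality bounds both errors by $1/20$ once $N\ge C/(\mathbb ET_j)^2$. ∎

*Proof of Theorem 2(b).* Consider the unconditional cumulants
$$K_1=\mathbb E|W_1|^4-2(\mathbb E|W_1|^2)^2,$$
$$K_2=\operatorname{Re}\mathbb E[W_1^2\bar W_2^2]-\mathbb E|W_1W_2|^2+(\mathbb E|W_1|^2)^2-(\operatorname{Re}\mathbb E[W_1\bar W_2])^2.$$
For the rod, Eq. (6) gives
$$K_1=\delta^2\mathcal K(g_1^2,g_1^2),\qquad K_2=\delta^2[\mathcal K(g_1^2,g_2^2)-\mathcal K(g_1g_2,g_1g_2)].$$
For the twin, $\operatorname{Cov}(G_{jl},G_{mn})=\frac12\delta^2\mathcal K(g_jg_l,g_mg_n)$. Its $K_2$ is therefore $-\frac12$ times that of the rod.

For compactly supported $p,q$ of bounded variation, $\mathcal K(p,q)=2\kappa^{-1}\int pq+O(\kappa^{-2})$. If they are Lipschitz, Fourier transformation also gives
$$\mathcal K(p,q)=2\kappa^{-1}\int pq-\kappa^{-2}\mathcal K(p',q').$$
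We have $\int g_1^4=1-3\tau/5$ and, for $\tau>0$,
$$\int\big[((g_1g_2)')^2-(g_1^2)'(g_2^2)'\big]=\int(g_1g_2'-g_1'g_2)^2=1/\tau .$$
Thus, for the rod and up to factors $1+O(1/\kappa)$,
$$K_1=\frac{2\delta^2}{\kappa}\Big(1-\frac{3\tau}5\Big),\qquad K_2=\begin{cases}\delta^2/\kappa^2,&\tau=0,\\ 2\delta^2/(\tau\kappa^3),&\tau>0.\end{cases}\tag{7}$$

With probability at least $0.9$, the empirical versions of $K_1$ and $K_2$ have errors at most $CN^{-1/2}$. Their relative errors are then at most $C\sqrt{N_1/N}$, so the sign of $\hat K_2$ distinguishes the rod from the twin. Solving Eq. (7) for $\kappa$ and $\delta^2$ gives the estimators. In laboratory units, $\delta^2$ in Eq. (7) becomes $(\Delta D\,\Delta t)^2$, so $\bar D$ is not needed. ∎

## Appendix A: Averaging over the hidden angle

We allow the Fourier variables to be complex. Dot products remain bilinear, and $|\cdot|$ is the Hermitian norm. Angle brackets denote the uniform average over the circle, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. The results of this appendix hold for all $0<\delta\le1$.

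### 1. Loss of memory

Let $V_t(\phi)=p(t)\cos\phi+q(t)\sin\phi$, with $p,q$ complex and piecewise continuous. For a starting time $t_0$, define
$$\psi_t(\phi)=\mathbb E\Big[\exp\int_{t_0}^tV_s(\phi_s)\,ds\;\Big|\;\phi_t=\phi\Big],\qquad Z_{[t_0,t]}=\langle\psi_t\rangle .$$
We call $w_t=\psi_t/Z_{[t_0,t]}-1$ the *profile*.

**Lemma 1.** *If $|V|\le v\le\kappa/10$, then $Z_{[t_0,t]}\ne0$ and*
$$\|w_t\|_2\le2v/\kappa,\qquad|\log Z_{[t_0,t]}|\le2v^2(t-t_0)/\kappa .$$
*Let $\tilde w$ be the profile of another such potential $\tilde V$, possibly with another starting time. If $s\le t$ and both have started by time $s$, then*
$$\|w_t-\tilde w_t\|_2\le e^{-\kappa(t-s)/2}\|w_s-\tilde w_s\|_2+2\int_s^te^{-\kappa(t-u)/2}\|V_u-\tilde V_u\|_\infty\,du.\tag{A1}$$

*Proof.* The Feynman–Kac formula and reversibility give $\partial_t\psi=\kappa\partial_\phi^2\psi+V\psi$. Let $\Pi$ be the projection onto functions of mean zero. As long as $Z\ne0$,
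$$\partial_t\log Z=\langle Vw\rangle,\qquad\partial_tw=\kappa\partial_\phi^2w+\Pi[V(1+w)]-\langle Vw\rangle w .$$
The Poincaré inequality yields
$$\partial_t\|w\|_2\le-\kappa\|w\|_2+v(1+\|w\|_2+\|w\|_2^2).$$
The right side is negative at $\|w\|_2=2v/\kappa\le1/5$, so this level is never crossed. Consequently $|\partial_t\log Z|\le2v^2/\kappa$, and $Z$ never vanishes.

Subtracting the equations for two profiles gives
$$\partial_t\|w-\tilde w\|_2\le(-\kappa+1.4v)\|w-\tilde w\|_2+2\|V-\tilde V\|_\infty ,$$
which implies Eq. (A1). ∎

### 2. The contribution of one cell

Put $R=(1-\tau)/2$ if $\tau<1$ and $R=1$ if $\tau=1$. For the potential in Eq. (5), define the *cell function*
$$\Psi(\zeta)=\log Z_{[-1/2,\,1/2+R]}-\log Z_{[1/2,\,1/2+R]},\qquad\zeta=(\mathbf z_0,\mathbf z_1,\mathbf z_2)\in\mathbb C^6 .$$
Since $|V|\le\delta|\zeta|^2/2$, Lemma 1 shows that $\Psi$ is holomorphic for $|\zeta|^2\le\kappa/5$, with $|\Psi|\le C|\zeta|^4/\kappa$. It is even, and real for real $\zeta$. If $\tau<1$, it does not depend on $\mathbf z_2$.

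We also define
$$\begin{aligned}\Psi_0(\zeta)&=\frac{\delta^2}{8\kappa}\int_{J_0}(\mathbf f\cdot\mathbf f)^2dt,\\ \beta(\mathbf z_0,\mathbf z_1)&=\Psi(\mathbf z_0,\mathbf z_0,\mathbf z_1)-\Psi(\mathbf z_0,\mathbf z_0,\mathbf z_0),\\ \tilde\Psi(\mathbf z_0,\mathbf z_1)&=\Psi(\mathbf z_0,\mathbf z_1,\mathbf z_1)+\beta(\mathbf z_0,\mathbf z_1),\\ M(\zeta)&=\Psi(\zeta)-\Psi(\mathbf z_0,\mathbf z_1,\mathbf z_1)-\beta(\mathbf z_1,\mathbf z_2).\end{aligned}$$
These satisfy
$$\Psi(\zeta)+\beta(\mathbf z_0,\mathbf z_1)-\beta(\mathbf z_1,\mathbf z_2)=\tilde\Psi+M.\tag{A2}$$
If $\tau<1$, then $\beta=M=0$ and $\tilde\Psi=\Psi$.

**Lemma 2.** *For the rod and the twin, uniformly on $|\zeta|\le1$:*

*(a) $\Psi=\Psi_0+O(\delta^2\kappa^{-2})$.*

*(b) If $\tau>0$, then*
$$\Psi=\Psi_0+\frac{\delta^2}{16\kappa^2}\big[(\mathbf z_1\cdot\mathbf z_1)^2-(\mathbf z_0\cdot\mathbf z_0)^2\big]+O(\delta^2\kappa^{-3}).$$

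*(c) If $\tau=1$, then $M=O(\delta^2\kappa^{-4})$.*

*Proof.* The shift $\phi\mapsto\phi+\pi$ shows that $\log Z$ is even in $V$. Replace $V$ by $\lambda V$, and apply Lemma 1 and Cauchy's estimate on $|\lambda|\le\kappa/(5\delta)$. The terms of order at least four in $V$ sum to $O(\delta^4\kappa^{-3})$.

The processes $\cos\phi$ and $\sin\phi$ are uncorrelated, and each has covariance $\frac12e^{-\kappa|t-s|}$. Hence
$$\Psi=\frac{\delta^2}8\int_{J_0}dt\int_t^{1/2+R}e^{-\kappa(s-t)}\,\mathbf u(t)\cdot\mathbf u(s)\,ds+O(\delta^4\kappa^{-3}).$$
For any function $p$ with bounded supremum and variation,
$$\int_{J_0}\Big|\int_t^{1/2+R}e^{-\kappa(s-t)}p(s)\,ds-\frac{p(t)}\kappa\Big|\,dt\le C\kappa^{-2}.$$
Taking $p=\mathbf u$ proves (a). For $\tau>0$, integrate by parts in $s$ and take $p=\mathbf u'$. The additional term is $\frac{\delta^2}{8\kappa^2}\int_{J_0}\mathbf u\cdot\mathbf u'$, which proves (b).

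For (c), let $w_-$ be the profile at time $1/2$ obtained by running forward through $J_0$. Let $w_+$ be the profile at the same time obtained by running backward through $J_1$. The Markov property gives
$$\Psi=\log Z_{J_0}+\log(1+\langle w_-w_+\rangle).$$
The quantity $M$ is the mixed difference of $\Psi$ under the replacements $\mathbf z_0\to\mathbf z_1$ and $\mathbf z_2\to\mathbf z_1$, so $\log Z_{J_0}$ cancels.

The first replacement changes only $w_-$, and the second only $w_+$. Each changes the potential by at most $C\delta|t-\frac12|$. By Eq. (A1), it changes the corresponding profile by at most $C\delta\kappa^{-2}$. The mixed difference of $\log(1+\langle w_-w_+\rangle)$ is bounded by a constant times the product of these two changes. ∎

## Appendix B: Reduction to independent cells

For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value. The total variation distance between probability measures is $\frac12\|P-Q\|$.

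### 1. Cell measures

Call $\Psi$ *admissible* if it is holomorphic on $\{|\zeta|\le c_0\sqrt\kappa\}\subset\mathbb C^6$, even, real on $\mathbb R^6$, and bounded by $C_0|\zeta|^4/\kappa$. We fix $c_0,C_0$ so that this covers all functions in Appendix A and the finitely many sums of them used below. We include those of the rod with parameters $(\delta/2,\kappa/4)$, for which only constants change.

Put $\sigma^2=(1-\delta_*)/9$ and
$$k(z)=\exp\Big(-\frac{\delta_*}2\int_{J_0}\mathbf f\cdot\mathbf f\,dt-\frac{\sigma^2}2z\cdot z\Big),\qquad z\in\mathbb R^6 .$$
Write $z^{(j)}=(\mathbf z_j,\mathbf z_{j+1},\mathbf z_{j+2})$. For real variables, $\int_{J_j}|\mathbf f|^2\ge(|\mathbf z_j|^2+|\mathbf z_{j+1}|^2)/6$. Therefore
$$\hat\Gamma=\hat\Gamma_0\prod_{j=-1}^Nk(z^{(j)})$$
for a possibly degenerate Gaussian probability measure $\Gamma_0$.

Choose a constant $r_1>0$ so small that every admissible function is defined and bounded by $\sigma^2|\zeta|^2/8$ on $|\zeta|\le3r_1\sqrt\kappa$. Let $\chi$ be a fixed smooth radial cutoff, rescaled to equal one on $|z|\le r_1\sqrt\kappa$ and zero on $|z|\ge2r_1\sqrt\kappa$. Define real signed measures $\lambda_\Psi$ on $\mathbb R^6$ and $\nu_\Psi$ on $\mathbb R^{2N}$ by
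$$\hat\lambda_\Psi=k\chi e^\Psi,\qquad\hat\nu_\Psi=\hat\Gamma_0\prod_{j=-1}^N\hat\lambda_\Psi(z^{(j)}).$$
Cauchy's estimate shows that the derivatives of $\hat\lambda_\Psi$ up to order four are bounded by $Ce^{-c|z|^2}$.

We use two properties of this definition.

- The measure $\nu_\Psi$ is the image of $\Gamma_0\otimes\lambda_\Psi^{\otimes(N+2)}$ under a linear map that does not depend on $\Psi$.
- It is unchanged when we add to $\Psi$ an admissible *telescoping term* $p(\mathbf z_0,\mathbf z_1)-p(\mathbf z_1,\mathbf z_2)$, because such terms sum to zero over $j$.

For a function $u$ on $\mathbb R^6$ with inverse Fourier transform $\check u$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\check u\|_{L^1}\le C\sum_{|\alpha|\le4}\|\partial^\alpha u\|_{L^2}.\tag{B1}$$

**Lemma 3.** *Suppose that the derivatives of $u$ up to order four are bounded by $Ce^{-c|z|^2}$. Suppose also that, on $|z|\le c\sqrt\kappa$, $u$ extends holomorphically to the complex ball of that radius, with $|u(\zeta)|\le e^{C|\zeta|^2-c\kappa}$. Then $\|\check u\|_{L^1}\le e^{-c'\kappa}$ for a constant $c'>0$. The same holds for functions with values in a Hilbert space.*

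*Proof.* Choose a small constant $c''$. On $|z|\le c''\sqrt\kappa$, Cauchy's estimate makes all the derivatives in Eq. (B1) exponentially small. Outside this ball, the Gaussian bound makes their integrals exponentially small. ∎

### 2. Comparing two cell functions

**Lemma 4.** *For admissible $\Psi$, we have $\|\lambda_\Psi\|\le1+C\kappa^{-20}$. If $\Psi_1,\Psi_2$ are admissible, $|\Psi_1-\Psi_2|\le\eta$ on $|\zeta|\le1$, and $N\le\kappa^{12}$, then*
$$\|\nu_{\Psi_1}-\nu_{\Psi_2}\|\le C\sqrt N\,\eta+C\kappa^{-4}.$$

*Proof.* Let $T$ be the Taylor polynomial of $e^\Psi$ of degree 79. Since $e^\Psi$ is bounded on $|\zeta|\le\kappa^{1/4}$,
$$|e^\Psi-T|\le C|\zeta|^{80}\kappa^{-20}\qquad\text{for }|\zeta|\le\kappa^{1/4}/2.$$
Let $\varphi$ be the Gaussian density with transform $k$. Its covariance lies between $\sigma^2I$ and $CI$. The inverse transform of $kT$ is $(1+h)\varphi$, where $h$ is a real polynomial of degree at most 79 with coefficients $O(1/\kappa)$. Cauchy's estimate, the Gaussian decay and Eq. (B1) give
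$$\|\lambda_\Psi-(1+h)\varphi\|\le C\kappa^{-20}.$$

On $|y|\le\log\kappa$ we have $|h(y)|\le1/2$, and the mass of $|1+h|\varphi$ outside this ball is $O(\kappa^{-20})$. Restrict $(1+h)\varphi$ to the ball and normalize it to a probability density $q_\Psi$. Then $\|\lambda_\Psi-q_\Psi\|\le C\kappa^{-20}$, which proves the first claim.

The coefficients of the polynomials $h$ for $\Psi_1$ and $\Psi_2$ differ by $O(\eta)$. Thus
$$\int(\sqrt{q_{\Psi_1}}-\sqrt{q_{\Psi_2}})^2\le C\eta^2+C\kappa^{-20}.$$
Squared Hellinger distance is subadditive over products. The $(N+2)$-fold products of the two densities are therefore within $C\sqrt{N(\eta^2+\kappa^{-20})}$ in norm. Replacing each $q_\Psi$ by $\lambda_\Psi$ costs at most $CN\kappa^{-20}$. Finally, taking the image under a linear map does not increase the norm. ∎

### 3. Replacing the process one cell at a time

**Lemma 5.** *Let $P$ be the law of the data for a rod or a twin, and let $\Psi$ be its cell function. Then*
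$$\|P-\nu_\Psi\|\le(N+2)\,e^{-c\kappa}\,\|\lambda_\Psi\|^{N+2}.$$

*Proof.* For $l=-1,\dots,N+1$, define a signed measure $P_l$ by
$$\hat P_l=\hat\Gamma\;Z_{[l-1/2,\infty)}\prod_{j=-1}^{l-1}(\chi e^\Psi)(z^{(j)}).$$
Then $P_{-1}=P$ and $P_{N+1}=\nu_\Psi$.

Fix $l\le N$, put $t_l=l+\frac12+R$, and condition on $\phi_{t_l}=\phi$. Let $\psi_1,\psi_2,\psi_3$ be the conditional expectations of $\exp\int V$ over $[l-\frac12,t_l]$, $[l+\frac12,t_l]$ and $[t_l,\infty)$, respectively. By the Markov property,
$$\hat P_l-\hat P_{l+1}=\hat\Gamma_0\prod_{j<l}\hat\lambda_\Psi(z^{(j)})\;\langle D_\phi\,Q_\phi\rangle,$$
where
$$D_\phi=\exp\Big(-\frac{\sigma^2}2|z^{(l)}|^2-\frac{\delta_*}2\int_{l-1/2}^{t_l}|\mathbf f|^2\Big)\big[\psi_1-(\chi e^\Psi)(z^{(l)})\,\psi_2\big],$$
$$Q_\phi=\exp\Big(-\frac{\sigma^2}2\sum_{j>l}|z^{(j)}|^2-\frac{\delta_*}2\int_{t_l}^\infty|\mathbf f|^2\Big)\psi_3 .$$
Since $\delta\le\delta_*$, the function $Q_\phi$ is the characteristic function of a Gaussian mixture. It therefore suffices to show that $\langle\|\check D_\phi\|_{L^1}\rangle\le e^{-c\kappa}$.

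We apply Lemma 3 to $D_\phi$, a function of the six variables $z^{(l)}$ with values in $L^2(d\phi)$. Its two terms are $e^{-\sigma^2|z|^2/2}$ and $\hat\lambda_\Psi$, each multiplied by the characteristic function of a Gaussian mixture with bounded covariances. This gives the required derivative bounds.

For complex $|\zeta|\le r_1\sqrt\kappa$, we have $e^\Psi=\langle\psi_1\rangle/\langle\psi_2\rangle$. The two profiles evolve under the same potential for a time $R$, so Eq. (A1) gives
$$\|\psi_1-e^\Psi\psi_2\|_2=|\langle\psi_1\rangle|\,\Big\|\frac{\psi_1}{\langle\psi_1\rangle}-\frac{\psi_2}{\langle\psi_2\rangle}\Big\|_2\le e^{C|\zeta|^2-\kappa R/2}.$$
Lemma 3 now applies. Summing over $l$, and using $\|\lambda_\Psi\|\ge\hat\lambda_\Psi(0)=1$, proves the claim. ∎

## Appendix C: Construction of the isotropic particle

### 1. An approximate inverse Laplace transform

The function that we need to reproduce is not known to be a Laplace transform. The next lemma shows that it is exponentially close to one.

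**Lemma 6.** *Let $F$ be holomorphic and bounded by a fixed constant on a fixed ball about $0$ in $\mathbb C^3$. Suppose that $F$ is even and real on $\mathbb R^3$, that $F(0)=0$, and that $\|\nabla^2F(0)-I\|\le1/10$. Fix $r_0>0$. For all large $\kappa$, there is a probability measure $\mu$ on $\{a\in\mathbb R^3:|a|\le r_0\}$ such that*
$$\Big|\int e^{\kappa w\cdot a}\,d\mu(a)-e^{\kappa F(w)}\Big|\le e^{-c\kappa}\qquad\text{for all complex }|w|\le c .$$
*The constants depend only on the ball, the bound and $r_0$.*

*Proof.* Choose $\rho>0$ such that $\|\nabla^2F-I\|\le1/5$ on $|w|\le3\rho$. For real $y,\omega$ with $y+i\omega$ in this ball, Taylor's formula gives
$$0\le F(y)\le0.6|y|^2,\qquad\operatorname{Re}F(y+i\omega)\le F(y)-0.4|\omega|^2.\tag{C1}$$
Let $\chi_0$ be a smooth radial cutoff, equal to one on $|\omega|\le\rho$ and zero on $|\omega|\ge2\rho$. Define the real function
$$p(a)=\Big(\frac\kappa{2\pi}\Big)^3\int e^{\kappa[F(i\omega)-i\omega\cdot a]}\chi_0(\omega)\,d\omega .$$
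By Fourier inversion, $\int e^{i\kappa\omega\cdot a}p(a)\,da=e^{\kappa F(i\omega)}$ for $|\omega|\le\rho$.

*Shifting the contour.* Take a real $y$ with $|y|\le\rho/4$ and $y\cdot a\ge0$. Let $Q$ be a centered cube of side $\rho$ with one edge parallel to $y$. Discard the integral outside $Q$, and shift the contour in the coordinate along that edge. By Eq. (C1), the integrand is at most $e^{-\kappa\rho^2/16}$ on the discarded part and on the sides of the contour. Hence
$$p(a)=\Big(\frac\kappa{2\pi}\Big)^3\int_Qe^{\kappa[F(y+i\omega)-(y+i\omega)\cdot a]}\,d\omega+O(\kappa^3e^{-\kappa\rho^2/16}).\tag{C2}$$

*Positivity.* Put $r=\min(r_0,\rho/8)$. For $|a|\le r$, the contraction $y\mapsto y+a-\nabla F(y)$ gives a solution of $\nabla F(y)=a$ with $|y|\le5|a|/4$. Convexity gives $y\cdot a\ge0$. Rescale $\omega$ by $\kappa^{-1/2}$ and use Eq. (C1) for domination. Uniformly in $a$, the first term in Eq. (C2) is
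$$(1+o(1))\Big(\frac\kappa{2\pi}\Big)^{3/2}\det(\nabla^2F(y))^{-1/2}\,e^{\kappa[F(y)-y\cdot a]}.$$
Since $F(y)-y\cdot a\ge-5r^2/4\ge-\rho^2/50$, this dominates the error. Thus $p>0$ on $|a|\le r$.

*Tails.* For $|a|\ge r$, take $y=ra/|a|$. Equations (C1) and (C2) give $|p(a)|\le C\kappa^3e^{-c\kappa}$. Eight integrations by parts in the definition of $p$ give $|p(a)|\le C\kappa^3|a|^{-8}$. The geometric mean of these bounds is integrable, so $\int_{|a|>r}|p|\le e^{-c\kappa}$.

Let $\mu$ be the normalized restriction of $p$ to $|a|\le r$. The difference in the statement is then at most $e^{-c\kappa}$ for $w=i\omega$ with $|\omega|\le\rho$. It is at most $e^{C\kappa}$ on the complex ball of radius $\rho$.

*Extension to complex $w$.* We use the two-constants theorem [18] on each half of a disc. It shows that a holomorphic function bounded by $e^{C\kappa}$ on the disc, and by $e^{-c\kappa}$ on a diameter, is bounded by $e^{-c\kappa/2}$ on a smaller concentric disc. The smaller radius does not depend on $\kappa$. Applying this successively to the three coordinates completes the proof. ∎

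### 2. The random diffusivity

**Lemma 7.** *Let $\tau>0$, and let $\tilde\Psi$ be the function of Eq. (A2) for the rod. There is an isotropic particle, not depending on $N$, whose data law $P_{\rm iso}$ satisfies*
$$\|P_{\rm iso}-\nu_{\tilde\Psi}\|\le(N+2)e^{-c\kappa}(1+e^{-c\kappa})^{N+2}.$$
*Moreover, $\|\lambda_{\tilde\Psi}\|\le1+e^{-c\kappa}$.*

*Proof.* First take $\delta=1$ in the definition of $\tilde\Psi$. Applying the same rotation or reflection to all the $\mathbf z_j$ amounts to replacing $\phi$ by $\pm\phi+\text{const}$, which preserves its law. Hence $\tilde\Psi(\mathbf z_0,\mathbf z_1)$ is invariant under $O(2)$.

By the first fundamental theorem for the orthogonal group [16], every $O(2)$-invariant polynomial in two planar vectors is a polynomial in their Gram matrix $S=(\mathbf z_j\cdot\mathbf z_l)_{j,l=0,1}$. The Taylor term of $\tilde\Psi$ of degree $2n$ is thus a real homogeneous polynomial $p_n(S)$ of degree $n$. It vanishes for odd $n$, because $\log Z$ is even in $V$.

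By Takagi's factorization [17], every complex symmetric $2\times2$ matrix has the form $S=\Xi^{\mathsf T}\Xi$ with $\|\Xi\|^2=\|S\|$ in operator norm. Admissibility and Cauchy's estimate therefore give
$$|p_n(S)|\le C\kappa\,(C\|S\|/\kappa)^n\qquad\text{for all complex symmetric }S.\tag{C3}$$

Because $\tau>0$, the functions $(1-\gamma)^2$, $\gamma(1-\gamma)$ and $\gamma^2$ are linearly independent on $J_0$. Let $e_1,e_2,e_3$ be a real orthonormal basis of their span in $L^2(J_0)$. Then
$$s_m=-\frac12\int_{J_0}e_m\,\mathbf f\cdot\mathbf f\,dt,\qquad m=1,2,3,$$
are linear coordinates on the space of Gram matrices, and $\int_{J_0}(\mathbf f\cdot\mathbf f)^2=4\,s\cdot s$.

By Eq. (C3), we may write $\tilde\Psi=\kappa F(s/\kappa)$, where $F$ is even, real on $\mathbb R^3$, and holomorphic and uniformly bounded on a fixed ball. Lemma 2(a) shows that $p_2=s\cdot s/(2\kappa)+O(\kappa^{-2}|s|^2)$. Thus $\nabla^2F(0)=I+O(1/\kappa)$. For general $\delta$, the potential is multiplied by $\delta$, so
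$$\tilde\Psi=\kappa F(\delta s/\kappa).$$

Choose $r_0$ so that $|\sum_ma_me_m(t)|\le1$ whenever $|a|\le r_0$, and take $\mu$ from Lemma 6. Draw independent vectors $a^{(j)}$ from $\mu$, and set
$$b(t)=1+\delta\sum_{m=1}^3a_m^{(j)}e_m(t-j),\qquad t\in J_j .$$
This defines an isotropic particle. Decreasing $r_0$ keeps $b$ as close to one as desired.

Its data have characteristic function $\hat\Gamma_0\prod_j\hat\lambda_{\rm iso}(z^{(j)})$, where
$$\hat\lambda_{\rm iso}(z)=k(z)\int e^{\delta\,a\cdot s(z)}\,d\mu(a).$$
The measure $\lambda_{\rm iso}$ is a mixture of Gaussians with covariances between $\sigma^2I$ and $CI$. Lemma 6, with $w=\delta s/\kappa$, shows that $\hat\lambda_{\rm iso}-\hat\lambda_{\tilde\Psi}$ satisfies the hypotheses of Lemma 3. Therefore $\|\lambda_{\rm iso}-\lambda_{\tilde\Psi}\|\le e^{-c\kappa}$. Replacing the $N+2$ factors one at a time proves the lemma. ∎

## Appendix D: Proof of the lower bounds

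In the polynomial cases, Eq. (4) ensures that $N\le\kappa^{12}$. Lemmas 4 and 5 then give
$$\|P-\nu_\Psi\|\le e^{-c\kappa}\tag{D1}$$
for the rod, the twin, and the rod with parameters $(\delta/2,\kappa/4)$.

*Proof of Theorem 2(a).* These three particles have the same $\Psi_0$, since it depends on the parameters only through $\delta^2/\kappa$. If $\tau=0$, Lemma 2(a) puts each cell function within $C\delta^2\kappa^{-2}$ of $\Psi_0$ on the unit ball. If $\tau>0$, Lemma 2(b) puts it within $C\delta^2\kappa^{-3}$ after a telescoping term is removed. In both cases the bound is $CN_1^{-1/2}$.

By Lemma 4 and Eq. (D1), each of the three laws is within $C\sqrt{N/N_1}+C\kappa^{-4}$ of $\nu_{\Psi_0}$. This is at most $1/10$ when $c$ is small and $\kappa_0$ is large. The triangle inequality gives the bound on total variation distance. The claim about estimators follows because the two intervals of 30% accuracy are disjoint. ∎

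*Proof of Theorem 1(a).* For $\tau=0$, take the twin and apply Theorem 2(a). For $\tau>0$, take the particle of Lemma 7, and let $P$ be the law of the rod's data.

If $0<\tau<1$, then $\tilde\Psi=\Psi$. Lemmas 5 and 7 give
$$\|P-P_{\rm iso}\|\le2(N+2)e^{-c\kappa}(1+e^{-c\kappa})^{N+2}.$$
This tends to zero uniformly for $N\le e^{c\kappa/2}$.

If $\tau=1$, Eq. (A2) gives $\nu_\Psi=\nu_{\tilde\Psi+M}$. Lemmas 2(c) and 4 then yield
$$\|\nu_\Psi-\nu_{\tilde\Psi}\|\le C\sqrt N\,\delta^2\kappa^{-4}+C\kappa^{-4}.$$
Together with Eq. (D1) and Lemma 7, this gives $\|P-P_{\rm iso}\|\le1/5$ for $N\le c\,\delta^{-4}\kappa^8$. ∎
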